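# Optimal Quantizers of Fixed Size on High-Dimensional Grassmann Manifolds and MIMO Communications with Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper studies the quantization of a uniformly distributed $p$-plane in real or complex $n$-space, $p\le n/2$, by $K$ codewords under the squared chordal distance. The main result is an exact solution for $K\le n/p+1$, valid once $n$ exceeds a non-explicit threshold depending only on $K$. The optimal quantizer is explicit, is unique up to isometry, and coincides with the optimal packing. This coincidence can fail at $K=n/p+2$. For complex planes with $n=2p$ and each fixed even $K\ge4$, the distortion rate function is determined up to $o(n^{-2})$ along multiples of $\binom K{K/2}$. To this order, coordinate subspaces are optimal, and equi-isoclinic codes are the worst of the optimal packings. As a companion result, antenna group selection is shown to be optimal for Rayleigh fading MIMO systems with power on/off strategy when there are enough antennas for disjoint groups.

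## I. Introduction

Let $\mathcal G_{n,p}(\mathbb L)$ be the Grassmann manifold of $p$-planes in $\mathbb L^n$, with $\beta=1$ for $\mathbb L=\mathbb R$ and $\beta=2$ for $\mathbb L=\mathbb C$. Passing to orthogonal complements, we assume $p\le n/2$. A plane is identified with its orthogonal projector. Two planes with principal angles $\theta_1,\dots,\theta_p$ have squared chordal distance
$$d_c^2(P,Q)=\sum_k\sin^2\theta_k=p-\operatorname{tr}PQ=\tfrac12\|P-Q\|_F^2 .$$
For a code $\mathcal C=(P_1,\dots,P_K)$ and a uniformly distributed $Q$, the distortion and the distortion rate function are
$$D(\mathcal C)=\mathrm E\min_i d_c^2(P_i,Q),\qquad D^*(K)=\min_{\mathcal C}D(\mathcal C).$$

A *max-min code* maximizes the minimum distance between codewords. A *simplex code* has all squared distances equal to $\frac{p(n-p)}n\frac K{K-1}$, and is always max-min [4]. A code is *equi-isoclinic* if all principal angles of all its pairs are equal. Two codes are *congruent* if an orthogonal or unitary map carries one to the other.

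Several works bound $D^*(K)$. Dai, Liu and Rider [1], [2] obtain a lower bound from an ideal quantizer with ball-shaped cells, and an upper bound from random codes. Further bounds appear in [6]. The bounds of [1] require a large code, about 114 bits on $\mathcal G_{16,8}(\mathbb C)$ [5]. Pitaval et al. [5] carry the ideal quantizer bound to small codes by a Gaussian approximation of the volume.

Apart from the elementary case $K=2$, exact optimizers appear to be known only for lines. They are known on $\mathcal G_{2,1}(\mathbb R)$ [2], for a few sizes on the sphere $\mathcal G_{2,1}(\mathbb C)$ [7], and for $K\le n$ through Gaussian correlation inequalities [8], [9]. In practice, codes are designed by the max-min criterion [3], and the simulations in [1] take the distortion of such codes as $D^*(K)$.

This paper examines when that identification is exact. For fixed $K$ and large $n$, Theorem 1 proves it whenever $K\le n/p+1$, and so gives the best possible lower bound on distortion in that range. Theorem 2 shows that it can fail with one more codeword, and finds the quantity that ranks simplex codes on $\mathcal G_{2p,p}(\mathbb C)$.

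Both proofs use the Gaussian simplex inequality, recently proved by Mulgund; see [10]. Combined with a central limit theorem, that inequality gives only the leading term of the distortion. To identify the optimal code itself, we also compare the first two derivatives of the distortion with their Gaussian counterparts, uniformly in the dimension.

## II. Gaussian Comparison on $\mathcal G_{n,p}(\mathbb L)$

This section derives the estimates needed in Section III. They adapt Stein's method for eigenfunctions [11] and Malliavin's integration by parts [12]. Here $27\le p\le n/2$. The constants $c,C>0$ depend only on $K$ and on the order of the moments involved.

For a Hermitian $T$, put $T^\circ=T-\frac{\operatorname{tr}T}nI$ and
$$\ell_T=\frac{\operatorname{tr}(T^\circ Q)}\sigma,\qquad \sigma^2=\frac{2p(n-p)}{n(n-1)(\beta n+2)} .$$
The traceless Hermitian matrices form an irreducible representation of dimension $(n-1)(\beta n+2)/2$, and $\|Q^\circ\|_F^2=p(n-p)/n$. Hence $\mathrm E\,\ell_S\ell_T=\operatorname{tr}S^\circ T^\circ$.

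Give the manifold the metric induced by $\|\cdot\|_F$. Let $L$ be its Laplacian divided by $\beta n$, and let $\Gamma(f,g)=\langle\nabla f,\nabla g\rangle/(\beta n)$ and $\Gamma(f)=\Gamma(f,f)$. By invariance, the Laplacian of $Q$ is a multiple of $Q^\circ$. Its inner product with $Q^\circ$ is minus the dimension $\beta p(n-p)$. Therefore $L\ell_T=-\ell_T$, and
$$\mathrm E[\ell_Tf]=\mathrm E\,\Gamma(\ell_T,f).\tag{1}$$
The gradient of $\operatorname{tr}TQ$ is $(I-Q)TQ+QT(I-Q)$, so
$$\Gamma(\ell_S,\ell_T)=\frac2{\beta n\sigma^2}\operatorname{Re}\operatorname{tr}(STQ-SQTQ).\tag{2}$$
We use the Poincaré inequality inherited from $SO(n)$ and $SU(n)$ [13, Ch. 5], in its $L^r$ form for $r\ge2$:
$$\|f-\mathrm Ef\|_r\le C\|\Gamma(f)^{1/2}\|_r .\tag{3}$$
Write $\|f\|_{1,r}=\|f\|_r+\|\Gamma(f)^{1/2}\|_r$.

**Lemma 1.** *For Hermitian $S,T$, we have $\|\ell_T\|_{1,r}\le C\|T\|_F$ and*
$$\|\Gamma(\ell_S,\ell_T)-\operatorname{tr}S^\circ T^\circ\|_{1,r}\le C\|S\|_F\|T\|_{\rm op}/\sqrt p .$$

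*Proof.* For a unit vector $x$, the beta variable $|Qx|^2$ has $L^r$ norm at most $Cp/n$. By the singular value decomposition, $\|XQ\|_F$ then has $L^r$ norm at most $C\sqrt{p/n}\,\|X\|_F$ for every fixed matrix $X$. Since $\sigma^2\asymp p/n^2$, the first claim follows from (3).

The gradient of the trace in (2) has norm at most $C(\|STQ\|_F+\|T\|_{\rm op}\|SQ\|_F)$. The factor in front is of order $n/p$, and the normalization of $\Gamma$ contributes $n^{-1/2}$. The mean of (2) is $\operatorname{tr}S^\circ T^\circ$ by (1). Now (3) gives the second claim. ∎

If $\|T\|_F$ is bounded, (1) and Lemma 1 show that $\chi(u)=\mathrm Ee^{iu\ell_T}$ satisfies $\chi'(u)=-u\|T^\circ\|_F^2\chi(u)+O(|u|/\sqrt p)$. Thus any fixed number of such statistics are asymptotically jointly Gaussian as $p\to\infty$, with bounded moments. We refer to this fact as the CLT.

The next lemma controls integrals over the boundaries of quantization cells.

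**Lemma 2.** *Let $\|T^\circ\|_F=1$, and let $\psi:\mathbb R\to[0,1]$ be smooth and nondecreasing. Every Lipschitz function $w$ satisfies*
$$\mathrm E[\psi'(\ell_T)|w|]\le C\|w\|_{1,2}.$$

*Proof.* Assume $T=T^\circ=\operatorname{diag}(\lambda)$, and put $g=\Gamma(\ell_T)$. By (2) and $\mathrm Eg=1$,
$$g=\sum_{k<l}\omega_{kl}\frac{|Q_{kl}|^2}{\mathrm E|Q_{12}|^2},\qquad \omega_{kl}=\frac{(\lambda_k-\lambda_l)^2}n .$$
The weights sum to one and are at most $2/n\le1/13$. So $\omega$ is a convex combination of uniform distributions on sets of 13 pairs.

For such a set, let $\xi\in\mathbb R^{13}$ list the entries $\operatorname{Re}Q_{kl}$, scaled to unit variance. Sign changes of coordinates show that these entries are centered and uncorrelated. They lie in a principal $26\times26$ block $B$ of $Q$, whose density on $0\prec B\prec I$ is proportional to [16, Ch. 3]
$$\det(B)^{\beta(p-25)/2-1}\det(I-B)^{\beta(n-p-25)/2-1}.$$
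This density is log-concave. Hence $\xi$ is isotropic and log-concave, so its density is bounded by an absolute constant and $\mathrm E|\xi|^{-12}\le C$. Jensen's inequality gives $\mathrm Eg^{-6}\le C$.

Apply (1) to $f=\psi(\ell_T)|w|/(g+\eta)$ and let $\eta\downarrow0$. The result is
$$\mathrm E[\psi'(\ell_T)|w|]\le \mathrm E\left[\frac{|\ell_Tw|}g+\frac{\Gamma(w)^{1/2}}{g^{1/2}}+\frac{|w|\,\Gamma(g)^{1/2}}{g^{3/2}}\right].$$
Hölder's inequality and Lemma 1 finish the proof. ∎

We replace the maximum of $z\in\mathbb R^K$ by $m(z)=\epsilon\ln\sum_ie^{z_i/\epsilon}$, which differs from it by at most $\epsilon\ln K$. The rows of $\nabla^2m$ sum to zero. For $i\ne j$, we have $|\partial_{ij}m(z)|\le\psi'(z_i-z_j)$ with $\psi(x)=(1+e^{-x/\epsilon})^{-1}$.

Let $\mathbf 1$ be the all-ones vector and $J=\mathbf 1\mathbf 1^{T}$. Call $Z=(\ell_{T_1},\dots,\ell_{T_K})$ *nondegenerate* if the $\|T_i\|_F$ are bounded and the covariance form of $Z$ is bounded below on $\mathbf 1^\perp$. For such $Z$, Lemma 2 gives
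$$\mathrm E\,|w\,\partial_{ij}m(uZ+y)|\le C\|w\|_{1,2},\tag{4}$$
uniformly in $\epsilon>0$, $y\in\mathbb R^K$ and $\frac12\le u\le1$.

**Lemma 3.** *Let $p\to\infty$ and $\epsilon\to0$, at any relative speed. Let $Z$ be nondegenerate. Let $w=1$ or $w=\ell_S\ell_{S'}$, with $\|S\|_F$ and $\|S'\|_F$ bounded. Then $\mathrm E[w\,\partial_{ij}m(Z)]$ changes by $o(1)$ when $(Z,\ell_S,\ell_{S'})$ is replaced by a centered Gaussian vector with the same covariance.*

*Proof.* Pass to a subsequence along which all covariances converge. Choose a bounded $x\perp\mathbf 1$ with $\operatorname{Cov}(Z)x-e_j\in\mathbb R\mathbf 1$, and put $\ell=x\cdot Z$. By (1),
$$\mathrm E\big[(\ell w-\Gamma(\ell,w))\,\partial_im(Z)\big]=\sum_k\mathrm E\big[\Gamma(\ell,Z_k)\,w\,\partial_{ik}m(Z)\big].$$
By Lemma 1 and (4), replacing $\Gamma(\ell,Z_k)$ by its mean costs $O(p^{-1/2})$. The right side then becomes $\mathrm E[w\,\partial_{ij}m(Z)]$.

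On the left, expand $\Gamma(\ell,w)$ by the product rule, and replace $\Gamma(\ell,\ell_S)$ and $\Gamma(\ell,\ell_{S'})$ by their means. This also costs $o(1)$. The resulting identity holds exactly for the Gaussian vector.

The function $\partial_im$ is bounded and converges locally uniformly away from ties, which have limiting probability zero. By the CLT, the two left sides have the same limit. ∎

Let $M(R)$ be the expected maximum of a centered Gaussian vector with covariance $R$. Adding a multiple of $J$ to $R$ does not change it. We use the following result in the form of [10, Cor. 4.1]; the case $K=2$ is elementary.

*Gaussian simplex inequality.* Among $K\times K$ correlation matrices, $M$ is largest exactly when all off-diagonal entries equal $-1/(K-1)$.

A quantitative version is needed. Below, $\phi$ and $\Phi$ are the standard normal density and distribution function.

**Lemma 4.** *Let $R,\tilde R$ be correlation matrices with $R\ge\tilde R$ entrywise and $\tilde R\succeq J/K$. Then*
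$$M(R)\le M(I)-c\,\mathbf 1^T(R-I)\mathbf 1 .$$

*Proof.* Let $N$ be small and symmetric with zero diagonal, and put $h=\phi/\Phi$. The derivative of the Gaussian distribution function in $R_{ij}$ is its mixed derivative in coordinates $i$ and $j$. Applying this twice at $I$ gives
$$\begin{aligned}M(I)-M(I+N)=\frac12\int\phi^2\Phi^{K-2}\Big[&\mathbf 1^TN\mathbf 1+\tfrac12(t+h)^2\|N\|_F^2\\&-h(t+h)|N\mathbf 1|^2+\tfrac14h^2(\mathbf 1^TN\mathbf 1)^2\Big]dt+O(\|N\|_F^3).\end{aligned}\tag{5}$$
In particular, every off-diagonal derivative of $M$ is at most $-c$ near $I$.

Slepian's inequality gives $M(R)\le M(\tilde R)$. The simplex inequality, applied to a multiple of $\tilde R-J/K$, gives $M(\tilde R)\le M(I)$. Equality throughout forces $\tilde R=I$. It then forces $R=I$, because otherwise $M$ is nonincreasing on the segment from $I$ to $R$ and strictly decreasing at its start. By compactness, it suffices to consider $R$ and $\tilde R$ near $I$.

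There, $M(R)\le M(\tilde R)-c\,\mathbf 1^T(R-\tilde R)\mathbf 1$. Write $\tilde R=I+N$. The hypothesis says $\mathbf 1^T\tilde R^{-1}\mathbf 1\le K$. Since $\tilde R^{-1}=I-N+N\tilde R^{-1}N$,
$$|N\mathbf 1|^2\le(1+\|N\|_F)\,\mathbf 1^TN\mathbf 1 .$$
Moreover $0<h(t+h)<1$, the upper bound holding because $1-h(t+h)$ is the variance of a standard normal variable conditioned to be below $t$. For small $N$, the first and third terms of (5) therefore contribute at least $c\,\mathbf 1^TN\mathbf 1$. The second term absorbs the remainder, and the fourth is nonnegative. ∎

## III. Optimal Quantizers

### A. At most $n/p+1$ codewords

Suppose $K\le n/p+1$. Put
$$b=\max(Kp-n,0),\qquad a=p-b .$$
Inside $\mathbb L^n$, take the orthogonal sum of $a$ copies of $\mathbb L^K$ and $b$ copies of $\mathbb L^{K-1}$. Let $P_i^0$ be spanned by the $i$th basis vector of each $\mathbb L^K$ and the $i$th vertex of a centered real regular simplex in each $\mathbb L^{K-1}$. Call the resulting code $\mathcal C_0$. All its squared distances equal $p-b/(K-1)^2$. For $K\le n/p$, its planes are mutually orthogonal.

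**Theorem 1.** *For each $K\ge2$ there is an $n_0(K)$ with the following property. Let $\mathbb L=\mathbb R$ or $\mathbb C$, $n\ge n_0(K)$, $1\le p\le n/2$ and $K\le n/p+1$. Then*
$$D^*(K)=D(\mathcal C_0).$$
*Moreover, the following are equivalent for a code of size $K$: it attains $D^*(K)$; it is max-min; it is congruent to $\mathcal C_0$.*

For $K=3$, the theorem covers every Grassmann manifold with $n$ large. As $p\to\infty$ in the range of the theorem, the CLT gives
$$D^*(K)=\frac{p(n-p)}n-\sigma\sqrt{p-\frac b{(K-1)^2}}\,\big(\mu_K+o(1)\big),$$
where $\mu_K=M(I)$ is the expected maximum of $K$ independent standard normal variables.

**Example 1.** Let $K=3$ and $n=2p\to\infty$. Measure the gain $p/2-D$ in standard deviations of $d_c^2(P,Q)$. Random codes gain $\mu_3\approx0.846$ on average. The ideal quantizer of [1], evaluated with the exact volume, gains $3\phi(\Phi^{-1}(2/3))\approx1.091$. The true optimum is $\sqrt{3/2}\,\mu_3\approx1.036$.

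The proof starts from the packing problem. That minimizers of $\sum\operatorname{tr}P_iP_j$ split into tight frames is known [14]. What is needed here is stability with a constant independent of the dimension. Put
$$r=\frac b{p(K-1)^2},\qquad \rho_{ij}=\frac{\operatorname{tr}P_iP_j}p,\qquad \delta=p\sum_{i\ne j}(\rho_{ij}-r),$$
and let $\rho^0=(1-r)I+rJ$ be the value of $\rho$ at $\mathcal C_0$. Note that $r\le1/4$.

**Lemma 5.** *Every code of size $K\le n/p+1$ has $\delta\ge0$ and*
$$M(\rho)\le M(\rho^0)-c\,\delta/p.\tag{6}$$
*After $\mathcal C_0$ is replaced by a congruent copy,*
$$\sum_i\|P_i-P_i^0\|_F^2\le C\delta.\tag{7}$$

*Proof.* The addition map $\bigoplus_iP_i\to\mathbb L^n$ has a kernel of dimension at least $b$. Take a $b$-dimensional subspace of this kernel, and choose a $b$-plane $P_i'\subseteq P_i$ containing its $i$th projection. The $P_i'$ span at most $(K-1)b$ dimensions. By Cauchy–Schwarz, the matrix $\rho'=(\operatorname{tr}P_i'P_j'/p)$ satisfies $\rho'\succeq\frac b{p(K-1)}J$. Set
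$$R=\frac{\rho-rJ}{1-r},\qquad \tilde R=\frac{(a/p)I+\rho'-rJ}{1-r}.$$
Both have unit diagonal, and $R\ge\tilde R$ entrywise. We have $R\succeq0$ because $\rho\succeq(p/n)J$ and $r\le p/n$. We have $\tilde R\succeq J/K$ because $I\succeq J/K$ and
$$\frac a{pK}+\frac b{p(K-1)}-r=\frac{1-r}K .$$
It follows that $\delta\ge0$, and Lemma 4 gives (6).

For (7), choose an orthonormal basis of each $P_i$ extending a basis of $P_i'$. Let $F$ be the $n\times Kp$ matrix of all these vectors, and $\Sigma=F^\dagger F$. Let $\Sigma'$ be the submatrix belonging to the $P_i'$. Choose a $Kb\times b$ matrix $V$ with orthonormal columns in $\ker\Sigma'$. With $\kappa=K/(K-1)$, expanding the square shows that
$$\delta=\|\Sigma'-\kappa(I-VV^\dagger)\|_F^2+\delta'',$$
where $\delta''$ is the sum of the squared moduli of the off-diagonal entries of $\Sigma$ outside $\Sigma'$.

The diagonal blocks of $\Sigma'$ are identities. So each $b\times b$ block $V_i$ of $V$ satisfies $\|V_iV_i^\dagger-I/K\|_F\le\sqrt\delta$. By polar decomposition, we may change the bases of the $P_i'$ so that $\|V-V_0\|_F\le C\sqrt\delta$, where $V_0=K^{-1/2}\mathbf 1\otimes I_b$. Then $\|\Sigma-\Sigma_0\|_F\le C\sqrt\delta$, where $\Sigma_0=F_0^\dagger F_0$ is the Gram matrix of the vectors defining $\mathcal C_0$.

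Pad $V$ and $V_0$ with zeros. The kernel of $\Sigma_0$ is spanned by $V_0$, and its other eigenvalues are at least 1. For $x\ge0$ and $y\ge1$ we have $|\sqrt x-\sqrt y|\le|x-y|$. Expanding in the eigenbases of $\Sigma$ and $\Sigma_0$ therefore gives
$$\|\Sigma^{1/2}-\Sigma_0^{1/2}\|_F^2\le\|\Sigma-\Sigma_0\|_F^2+\|FV_0\|_F^2\le C\delta .$$
The last step uses $FV=0$ and $\|F\|_{\rm op}^2\le K$. Finally, with $U$ orthogonal or unitary and $\|\cdot\|_*$ the trace norm,
$$\min_U\|F-UF_0\|_F^2=2Kp-2\|\Sigma_0^{1/2}\Sigma^{1/2}\|_*\le\|\Sigma^{1/2}-\Sigma_0^{1/2}\|_F^2 .$$
This proves (7). ∎

*Proof of Theorem 1.* By Lemma 5, the max-min codes are exactly those congruent to $\mathcal C_0$. Suppose the theorem fails. Then along a sequence with $n\to\infty$ there are codes with $\delta>0$ and $D(\mathcal C)\le D(\mathcal C_0)$. We may assume that the field is fixed, and that either $p\to\infty$ or $p$ is constant.

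*Case 1: $p\to\infty$.* Align $\mathcal C_0$ as in (7), and put
$$Z_i=\frac{\ell_{P_i^0}}{\sqrt p},\qquad Y_i=\frac{\ell_{P_i-P_i^0}}{\sqrt\delta},\qquad\zeta=\sqrt{\delta/p}.$$
The assumption on distortion says that $\mathrm E\max_i(Z_i+\zeta Y_i)\ge\mathrm E\max_iZ_i$. By the CLT and (6), $\zeta\to0$.

Take $\epsilon=\zeta^3$. Let $f(u)=\mathrm E\,m(Z+uY)$, and let $f_g(u)$ be the same expression for the Gaussian vector with the covariance of $(Z,Y)$. Then
$$f(\zeta)-f(0)\ge-o(\zeta^2),\qquad f_g(\zeta)-f_g(0)\le-c\zeta^2+o(\zeta^2).\tag{8}$$
By (7), the matrices defining $Y$ are bounded in Frobenius norm. Lemma 3 therefore gives $\sup_{0\le u\le\zeta}|f''(u)-f_g''(u)|\to0$. Taylor's formula will contradict (8) once we show
$$f'(0)-f_g'(0)=o(\zeta).\tag{9}$$

Let $H_i=\frac{\sqrt p}\sigma\,\mathrm E[\partial_im(Z)\,Q^\circ]$, so that
$$f'(0)=(p\delta)^{-1/2}\sum_i\operatorname{tr}H_i(P_i-P_i^0).$$
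Every permutation of $\mathcal C_0$ is induced by an isometry. Hence $\mathrm E\nabla^2m(Z)=\alpha(I-J/K)$ for some $\alpha$. Let $\bar P$ be the average of the $P_j^0$. For every Hermitian $B$, equation (1), Lemma 1 and (4) give
$$\operatorname{tr}H_iB=\sum_j\mathrm E\big[\partial_{ij}m(Z)\,\Gamma(\ell_B,\ell_{P_j^0})\big]=\alpha\operatorname{tr}(P_i^0-\bar P)B+O(\|B\|_F/\sqrt p).$$
The formula for $f_g'(0)$ has $H_i^g=\alpha_g(P_i^0-\bar P)$ in place of $H_i$, and $\alpha-\alpha_g\to0$ by Lemma 3. Thus $\|H_i-H_i^g\|_{\rm op}\to0$.

Both $H_i$ and $H_i^g$ commute with every isometry that fixes $P_i^0$ and permutes the other codewords. These isometries include:

- the reflection in the part of $P_i^0$ lying in the copies of $\mathbb L^K$;
- the sign change on the sum of the copies of $\mathbb L^{K-1}$;
- the permutations fixing $i$, whose average acts on each $\mathbb L^{K-1}$ as the projector onto the $i$th vertex.

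Consequently $H_i-H_i^g$ commutes with $P_i^0$. With respect to $P_i^0$ and its complement, the two diagonal blocks of $P_i-P_i^0$ are semidefinite, with traces $\mp d_c^2(P_i,P_i^0)$. So
$$|\operatorname{tr}(H_i-H_i^g)(P_i-P_i^0)|\le\|H_i-H_i^g\|_{\rm op}\|P_i-P_i^0\|_F^2=o(\delta).$$
This proves (9).

*Case 2: $p$ is constant.* Now $b=0$ for large $n$. Let $F$ and $\Sigma$ be as in Lemma 5. Multiply $\sqrt nF$ on the left by the first $p$ rows of a Haar matrix, and call the product $X=(X_1,\dots,X_K)$. Then
$$n(p-D(\mathcal C))=\mathrm E\max_i\|X_i\|_F^2=:\Psi_n(\Sigma).$$
For $\Sigma\succ0$, the density of $X$ on $X\Sigma^{-1}X^\dagger\prec nI$ is a constant times [16, Ch. 3]
$$(\det\Sigma)^{-\beta p/2}\det(I-X\Sigma^{-1}X^\dagger/n)^{\beta(n-Kp-p+1)/2-1}.$$
Near $\Sigma=I$, this density and its first two derivatives in $\Sigma$ converge to the Gaussian ones, dominated by a Gaussian function of $X$. Hence $\Psi_n\to\Psi_\infty$ in $C^2$ near $I$. The convergence is also uniform over all admissible $\Sigma$, since the general $X$ is obtained from the case $\Sigma=I$ by right multiplication by $\Sigma^{1/2}$. Sign changes of the bases show that the derivatives in the off-diagonal blocks vanish at $I$.

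For Gaussian $X$, let $A_i=\{\|X_i\|_F^2\le t\}$. Royen's inequality [9] says that symmetric convex sets are nonnegatively correlated under a centered Gaussian measure. It gives
$$\Pr\Big(\bigcap_iA_i\Big)\ge\Pr(A_1\cap A_2)\Pr(A_1)^{K-2}.$$
Choose bases making the block $\Sigma_{12}$ diagonal and nonnegative. The Hermite expansion of $\Pr(A_1\cap A_2)$ then has nonnegative terms. Its terms of degrees zero and two give at least $\Pr(A_1)^2+c(t)\|\Sigma_{12}\|_F^2$. Here $c(t)>0$, because conditioning on a centered ball strictly reduces each coordinate variance.

Integrating in $t$ and averaging over pairs gives $\Psi_\infty(\Sigma)\le\Psi_\infty(I)-c_{K,p}\|\Sigma-I\|_F^2$. Uniform convergence now forces $\Sigma\to I$. Convergence in $C^2$ then gives $\Psi_n(\Sigma)<\Psi_n(I)$ for large $n$, a contradiction. ∎

### B. Larger codes on $\mathcal G_{2p,p}(\mathbb C)$

Beyond the range of Theorem 1, optimal packings need not be congruent. List the numbers $\cos^2\theta$ over all principal angles of all pairs of codewords, and let $v(\mathcal C)$ be the variance of this list. For a simplex code in $\mathcal G_{2p,p}(\mathbb C)$, the mean of the list is $\frac{K-2}{2(K-1)}$. Therefore
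$$0\le v(\mathcal C)\le v_K:=\frac{K(K-2)}{4(K-1)^2}.$$
The lower endpoint is attained exactly by equi-isoclinic codes. The upper endpoint is attained exactly when all angles are $0$ or $\pi/2$, that is, when the codewords are coordinate subspaces in one orthonormal basis.

With $\kappa=K/(K-1)$, define
$$\bar D=\frac p2-\frac{\mu_K}4\sqrt{\frac{\kappa n^2}{n^2-1}},\qquad B_K=\int\phi^2(t\Phi+\phi)^2\Phi^{K-4}\,dt,\qquad\gamma_K=\frac{K(K-1)B_K}{2\kappa^{3/2}}>0 .$$

**Theorem 2.** *Fix $K\ge4$, and let $\mathbb L=\mathbb C$ and $n=2p\to\infty$.*

*(a) Uniformly over simplex codes of size $K$,*
$$D(\mathcal C)=\bar D-\frac{\gamma_Kv(\mathcal C)+o(1)}{n^2}.$$

*(b) If $K$ is even and $n$ runs through multiples of $\binom K{K/2}$, then*
$$D^*(K)=\bar D-\frac{\gamma_Kv_K+o(1)}{n^2}.$$
*A code of coordinate subspaces attains this expansion. In every sequence of optimal quantizers, all but a vanishing fraction of the principal angles approach $0$ or $\pi/2$.*

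**Example 2.** Let $K=4=n/p+2$ and $3\mid p$. Tensoring the four tetrahedral lines of $\mathbb C^2$ with $\mathbb C^p$ gives an equi-isoclinic simplex code. It is the natural successor of $\mathcal C_0$, which for $K=3$ comes from three equiangular lines in the same way.

For a second simplex code, assign $p/3$ coordinates to each edge of a tetrahedron, and let $P_i$ contain the coordinates on the edges at vertex $i$. Both codes are max-min. For large $p$, the second has strictly smaller distortion, by $(2\gamma_4/9+o(1))n^{-2}$. Thus the equivalence in Theorem 1 does not extend to $K\le n/p+2$.

*Proof of Theorem 2.* Put $A=2Q-I$, $S_i=2P_i-I$ and $Z_i=\operatorname{tr}S_iA$. Then
$$D(\mathcal C)=\frac p2-\frac14\mathrm E\max_iZ_i,\qquad \Omega_{ij}:=\mathrm EZ_iZ_j=\frac n{n^2-1}\operatorname{tr}S_iS_j .$$
We first show that every sequence of codes with $\Omega\to\kappa(I-J/K)$ satisfies
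$$\mathrm E\max_iZ_i=M(\Omega)+\frac{4\gamma_Kv(\mathcal C)+o(1)}{n^2}.\tag{10}$$
Passing to a subsequence, assume that $v(\mathcal C)\to v$ and $\frac1n\operatorname{Re}\operatorname{tr}S_iS_jS_kS_l\to\tau_{ijkl}$.

*Step 1: exact identities.* Define
$$W_{ij}=\operatorname{tr}S_iAS_jA,\quad U_{ijk}=\operatorname{Re}\operatorname{tr}S_iAS_jS_k,\quad V_{ijk}=\operatorname{Re}\operatorname{tr}S_iAS_jAS_kA .$$
In the present case, (2) reads $\Gamma(\operatorname{tr}SA,\operatorname{tr}TA)=\frac1n\operatorname{tr}(ST-SATA)$. Also $LA=-A$. Hence a bilinear form $\mathcal B$ satisfies
$$L\mathcal B(A,A)=-2\mathcal B(A,A)+\frac2n\sum_e\mathcal B(e,e-AeA),$$
where $e$ runs through an orthonormal basis of Hermitian matrices. A trilinear form has first term $-3\mathcal B$ and one such sum for each pair of arguments. Using $\sum_eeXe=(\operatorname{tr}X)I$ and $\operatorname{tr}S_i=0$, we obtain
$$\begin{aligned}\Gamma(Z_i,Z_j)-\Omega_{ij}&=-W_{ij}/n-\Omega_{ij}/n^2,\\ \Gamma(W_{ij},Z_k)&=\tfrac2n(U_{ijk}-V_{ijk}),\\ LW_{ij}&=-2W_{ij}-\tfrac2nZ_iZ_j,\\ LV_{ijk}&=-3V_{ijk}-\tfrac2n(Z_iW_{jk}+Z_jW_{ki}+Z_kW_{ij}).\end{aligned}\tag{11}$$
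For smooth $g=g(Z)$, the first three identities and integration by parts give
$$n^2\,\mathrm E[(\Gamma(Z_i,Z_j)-\Omega_{ij})g]=\mathrm E[(Z_iZ_j-\Omega_{ij})g]-\sum_k\mathrm E[(U_{ijk}-V_{ijk})\partial_kg].\tag{12}$$

If $f$ is the real part of the trace of a word of bounded length in $A$ and the $S_i$, then $\Gamma(f)\le C$. The variables $U$ and $V$ are odd in $A$, hence centered, and $\mathrm EW_{ij}=-\Omega_{ij}/n$. By (3), all of $U,V,W$ have bounded norms $\|\cdot\|_{1,r}$.

The variable $V=V_{ijk}$ is asymptotically uncorrelated with smooth functions of $Z$. Indeed, $\mathrm E\,\Gamma(V,Z_l)$ equals $\mathrm E[VZ_l]$ by (1), and equals $3\mathrm E[VZ_l]+O(1/n)$ by (11). So this mean is $O(1/n)$. Since $n\Gamma(V,Z_l)$ is a sum of boundedly many traces of such words, (3) gives $\|\Gamma(V,Z_l)\|_2=O(1/n)$. Using (11) once more,
$$\mathrm E[Vg(Z)]=O(1/n)\tag{13}$$
whenever $g$ and $\nabla g$ are bounded.

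*Step 2: interpolation.* Take $\epsilon=n^{-3}$, and let $G$ be an independent centered Gaussian vector with covariance $\Omega$. Set
$$g_{ij,u}(z)=\mathrm E\,\partial_{ij}m\big(uz+\sqrt{1-u^2}\,G\big).$$
Differentiating $\mathrm E\,m(uZ+\sqrt{1-u^2}\,G)$ in $u$ and using (1),
$$\mathrm E\,m(Z)-\mathrm E\,m(G)=\int_0^1u\sum_{i,j}\mathrm E\big[(\Gamma(Z_i,Z_j)-\Omega_{ij})\,g_{ij,u}(Z)\big]du .$$
Multiply by $n^2$ and insert (12).

For $u$ bounded away from 1, Gaussian smoothing bounds $g_{ij,u}$ and each of its derivatives uniformly in $n$. Here we use that $\nabla m$ is bounded and constant along $\mathbf 1$. For $u\ge1/2$, Gaussian integration by parts writes $\partial_kg_{ij,u}$ as $u(1-u^2)^{-1/2}$ times the expectation of $\partial_{ij}m$ against a linear function of $G$ with bounded coefficients. Applying (4) conditionally on $G$ bounds the integrand by $C(1-u^2)^{-1/2}$. Dominated convergence therefore applies.

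Let $\Theta$ be the fourth derivative at $y=0$ of the expected maximum of $y$ plus a standard normal vector in $\mathbb R^K$. For the limiting covariance $\kappa(I-J/K)$, the corresponding derivative is $\kappa^{-3/2}\Theta$. The variable $U_{ijk}$ is linear in $A$, and its covariance with $Z_l$ tends to $\tau_{jkil}$. The CLT, (13) and Gaussian integration by parts now give
$$n^2\big(\mathrm E\max_iZ_i-M(\Omega)\big)\to\kappa^{-3/2}\int_0^1u^3du\sum_{i,j,k,l}\Theta_{ijkl}(\Omega_{ij}\Omega_{kl}-\tau_{ijkl}).\tag{14}$$
On the right, and in the next step, $\Omega$ denotes its limit.

*Step 3: evaluation.* The tensor $\Theta$ is symmetric and invariant under permutations of coordinates. On $\mathbf 1^\perp$, its quartic form is therefore $x|y|^4+x'\sum_iy_i^4$ for some constants $x,x'$.

Evaluate $\Theta$ on $(e_1-e_2,e_1-e_2,e_3-e_4,e_3-e_4)$. The quartic form gives $4x/3$. Differentiating $\int\big(1_{t>0}-\prod_i\Phi(t-y_i)\big)dt$ gives $-4B_K$. Hence $x=-3B_K$.

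Because $\|\sum_iS_i\|_F^2/n\to0$, both $\tau$ and $\Omega\otimes\Omega$ lie in $(\mathbf 1^\perp)^{\otimes4}$. Since $S_i^2=I$, the terms containing $x'$ cancel. The sum in (14) is thus
$$B_K\Big(2K^2+\sum_{i,j}\tau_{ijij}-(\operatorname{tr}\Omega)^2-2\operatorname{tr}\Omega^2\Big).$$
Here $\operatorname{tr}\Omega=K$ and $\operatorname{tr}\Omega^2=K\kappa$. The eigenvalues of $S_iS_j$ are $e^{\pm2\sqrt{-1}\,\theta_k}$, and $\cos4\theta=1-8\cos^2\theta\sin^2\theta$. Therefore
$$\sum_{i,j}\tau_{ijij}=K^2-8K(K-1)(v_K-v).$$
The sum in (14) equals $8K(K-1)B_Kv$. This proves (10), and hence (a).

*Step 4: optimal quantizers.* Under the hypothesis of (b), label the coordinates by the $K/2$-subsets of $\{1,\dots,K\}$, using each subset equally often. Let $P_i$ contain the coordinates whose label contains $i$. This is the standard construction from a block design [15]. It gives a simplex code with $v=v_K$, so (a) yields the upper bound on $D^*(K)$.

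For optimal quantizers, the CLT and the equality case of the simplex inequality force $\Omega\to\kappa(I-J/K)$. Thus (10) applies to them. The simplex inequality gives $p/2-M(\Omega)/4\ge\bar D$, with no error term. Also, $v(\mathcal C)$ equals $v_K+o(1)$ minus the average of $\cos^2\theta\sin^2\theta$ over all principal angles. This gives the matching lower bound and forces that average to zero. ∎

## IV. Application to MIMO Systems with Finite Rate Feedback

This section returns to the system of [1]. The channel $H$ is $L_R\times L_T$, has independent $\mathcal{CN}(0,1)$ entries, and is known to the receiver. The receiver selects one of $K=2^{R_{\rm fb}}$ matrices $F_i\in\mathbb C^{L_T\times s}$ with orthonormal columns. Each of the $s$ beams has power $P_{\rm on}$, so the $i$th choice supports the rate
$$I_i=\ln\det(I+P_{\rm on}F_i^\dagger H^\dagger HF_i).$$

First consider the feedback rule of [1], with $s\le\min(L_R,L_T/2)$. It picks the codeword nearest to the span $Q$ of the $s$ leading right singular vectors of $H$. By invariance,
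$$\mathrm E[H^\dagger H\mid Q]=\lambda_+Q+\lambda_-(I-Q),$$
where $\lambda_+>\lambda_-$ are the expected averages of the leading $s$ eigenvalues and of the others. The mean received signal power is exactly
$$P_{\rm on}\big(s\lambda_+-(\lambda_+-\lambda_-)D(\mathcal C)\big).$$
For $K\le L_T/s+1$ and $L_T\ge n_0(K)$, Theorem 1 shows that this power is maximized only by codes congruent to $\mathcal C_0$. The factor $\eta_{\sup}$ of [1] then equals $1-D(\mathcal C_0)/s$. In the setting of Theorem 2(b), overlapping antenna subsets attain $\eta_{\sup}$ up to $o(L_T^{-3})$.

For $K\le L_T/s$, the information rate $\mathcal I=\max_{\{F_i\}}\mathrm E\max_iI_i$ under the optimal feedback rule can be found as well. The argument is independent of Section III. It follows Šidák's induction [8], with the association of Wishart eigenvalues used as in [17].

**Proposition 1.** *Let $\mathsf F$ be the distribution function of $I_1$, which does not depend on $L_T$ or $F_1$. For all antenna numbers and all $K$,*
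$$\mathcal I\le\int_0^\infty\big(1-\mathsf F(x)^K\big)dx .$$
*If $Ks\le L_T$, equality is attained by selection among $K$ disjoint groups of $s$ antennas.*

*Proof.* Fix $x$, and let $\mathcal A$ be the event that $I_j\le x$ for all $j\ge2$. Rotate so that $G=HF_1$ consists of the first $s$ columns of $H$. The function $q(G)=\Pr(\mathcal A\mid G)$ is invariant under left unitary multiplication.

With all other rows of $H$ fixed, each $e^{I_j}$ is a constant plus a nonnegative quadratic form in the remaining row. So $\mathcal A$ is symmetric and convex in that row. Multiply the corresponding row of $G$ by a real $t$. By Prékopa's theorem, the probability of $\mathcal A$, given $G$ and the other rows, is even and log-concave in $t$. It is therefore nonincreasing in $|t|$, and so is its average $q$.

It follows that the conditional mean of $q(G)$, given the ordered singular values of $G$, is nonincreasing in each of them. The indicator of $I_1\le x$ has the same property. The density of these singular values $\varsigma_k$ is a product of one-variable factors and $\prod_{k<l}(\varsigma_k^2-\varsigma_l^2)^2$, which is log-supermodular on the ordered cone. Under such a density, nonincreasing functions are nonnegatively correlated [18].

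Hence $\Pr(\mathcal A,\,I_1\le x)\ge\Pr(\mathcal A)\,\mathsf F(x)$. By induction, $\Pr(\max_iI_i\le x)\ge\mathsf F(x)^K$. Integrating gives the bound. Disjoint antenna groups make the $I_i$ independent and attain it. ∎

## V. Conclusion

This paper identifies the optimal quantizers of real and complex Grassmann manifolds for $K\le n/p+1$ and $n\ge n_0(K)$. In that range the max-min criterion is exact. On $\mathcal G_{2p,p}(\mathbb C)$ it ceases to be sufficient at $K=4$. For fixed $K\ge4$, the variance of the squared cosines of the principal angles ranks simplex codes there at order $n^{-2}$.

The results on distortion concern fixed $K$ and do not alter the high-rate bounds of [1]. The threshold $n_0(K)$ is not estimated, and Theorem 2 does not identify the exact optimizer.
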